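# AN ELEMENTARY PROOF OF THE NONASYMPTOTIC BOUND FOR HETEROGENEOUS INSTRUMENTED PCA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Heterogeneous instrumented principal component analysis (HeterIPCA) estimates factor loadings with a structured graph convolutional network (SGCN). Its main theorem bounds the population and empirical errors of this estimator with high probability. The existing proof imports Warren's theorem, Talagrand's inequality, chaining and Yarotsky's approximation theorem, and combines them by localization. We give a short proof that needs only calculus, linear algebra and elementary probability. It allows unbounded weights and saves a factor of $\log T$. We also show that the original statement needs a condition relating the target to the network, which its proof uses tacitly. Our argument gives the stated bound in every case in which it is true.

## 1 INTRODUCTION

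Instrumented PCA (Kelly et al., 2019) models factor loadings as linear functions of observed characteristics. HeterIPCA (Anonymous, 2027), called *the source* below, replaces these functions by a graph network. The source's main result, its Theorem 2, is a nonasymptotic error bound for the fitted network. Its second-stage inference, which we do not revisit, takes such a rate as a hypothesis.

The proof of this bound is long, and its hardest steps are quoted from elsewhere. There are three difficulties:

1. The **weights are unbounded**, so the class cannot be discretized through a grid of weights.
2. A **fast rate is needed in two norms**, population and empirical, with an exponential tail.
3. A piecewise linear network must exploit **smoothness of arbitrary order**.

We resolve each directly:

1. We count activation patterns by counting the **critical points of one polynomial**, using a monomial basis.
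2. We control both norms and the bias by **one supremum**, and bound it by symmetrization and $\cosh t\le e^{t^2/2}$.
3. We approximate a smooth function by **re-centering its Taylor polynomial one digit at a time**. No multiplication network is needed.

The complete proof is Appendix A.1. Separately, we show that graph convolution can make approximation impossible, and we supply the missing approximation argument for the industry graphs used in the source.

## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Localization

Let $T$ be the sample size, $n$ the number of nodes, $p$ the smoothness and $d$ the number of continuous instruments. The source takes width and depth

$$J\asymp T^{\frac{d}{2(p+d)}}\log^2T,\qquad L\asymp\log T. \tag{1}$$

It asserts that, for large $T$, each coordinate of the estimator has squared population and empirical errors at most

$$C\Big(r_T+\frac{\log\log T}{T}\Big)\ \text{ with probability at least }1-e^{-Tr_T},\qquad r_T:=T^{-\frac p{p+d}}\log^7T\,\log(nT). \tag{2}$$

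Its proof follows Farrell et al. (2021; 2025), who treat fully connected networks (FCNs). That method computes a critical radius and then improves the error bound shell by shell, comparing the two norms on each shell.

### 2.2 Offset Processes

A negative quadratic term inside the supremum can replace localization (Lee et al., 1996; Liang et al., 2015; Zhivotovskiy & Hanneke, 2018). Lecué & Rigollet (2014) and Kanade et al. (2022) symmetrize the Laplace transform of such a process. We borrow both ideas.

This is the shortest existing route we know to bounds like (2); see the review of Jiao et al. (2026). For networks it still relies on an entropy theorem, a pseudo-dimension theorem and an approximation theorem. Bounding the weights makes the entropy estimate easy (Schmidt-Hieber, 2020), but changes the estimator.

### 2.3 Sign Patterns

Bartlett et al. (1998; 2019) count activation patterns layer by layer, applying a bound of the type due to Warren (1968) at each layer. We keep their induction. A weaker bound suffices, and we prove it in a paragraph. That proof strips down the critical-point method of Milnor (1964) and Basu et al. (2006). The perturbation by high even powers comes from the latter.

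### 2.4 Approximation by ReLU Networks

Yarotsky (2017) combines local Taylor polynomials with networks for squaring, multiplication and a partition of unity. Petersen & Voigtlaender (2018) achieve bounded depth in $L_2$, cutting functions off sharply at cell boundaries. We keep the Taylor polynomials and the cutoffs. In place of multiplication we use digit-dependent linear maps, as in the cascade algorithm, which Daubechies et al. (2021) implemented by networks for refinable functions. Huybrechs (2025) gives related recursions for monomials.

For graph networks, Wang et al. (2024) and Chen et al. (2026) assume that the target has a structure matched to the architecture. Section 4.2 shows that HeterIPCA also needs an assumption of this kind.

## 3 METHODOLOGY

### 3.1 The Network Class

Let $\sigma(t)=\max(t,0)$. A graph convolutional network (GCN) with normalized adjacency matrix $\hat A$ has layers $H\mapsto\sigma(\hat AHW+\mathbf 1b^\top)$, with $\sigma$ omitted at the output. For instruments $x=(Z,Y)$, an SGCN outputs intercepts and loadings

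$$\theta(x)=\big(\Gamma_\alpha(G_\beta(Z),G_\gamma(Y)),\ G_\beta(Z)\big)\in\mathbb R^{d_\theta}.$$

Here $G_\beta$ and $G_\gamma$ are GCNs on at most $n$ nodes, $G_\gamma(Y)$ has the shape of $Y$, and $\Gamma_\alpha$ is an FCN.

We use a broader notion. A **layered network** has weights $w\in\mathbb R^Q$, $Q\ge2$, and $L\le Q$ layers of at most $nQ$ scalar units each. Every unit is a finite sum of terms $c(x)\,\omega\,y$, where

- $c$ is a fixed measurable function;
- $\omega\in\{1,w_1,\dots,w_Q\}$;
- $y$ is $1$, or is $z$ or $\sigma(z)$ for a unit $z$ of an earlier layer.

The output $\theta_w(x)$ consists of $d_\theta$ designated units. FCNs and SGCNs are layered networks, even if the graph depends on $x$. Indeed, the inputs and the entries of $\hat A$ go into the coefficients $c$, and each channel has at most $n$ units and at least one weight of its own. Width $O(J)$ gives $Q=O(J^2L)$.

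### 3.2 Parameter Estimation

Let $v_1,\dots,v_T$ be i.i.d. copies of $V=(R,F,X)$, consisting of returns, factors and instruments. Write $P$ for expectation over $V$, $P_T$ for the sample average, and $|\cdot|$ for the Euclidean norm. Put $\|f\|^2=P|f|^2$ and $\|f\|_T^2=P_T|f|^2$.

Fix a layered network, and let $\mathcal F$ be the set of its output functions with values in $[-2M,2M]^{d_\theta}$. With loss $\ell_\theta(v)=\ell(v,\theta(x))$ and target $\theta^*$, define

$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathcal F}P_T\ell_\theta,\qquad \varepsilon:=\inf_{\theta\in\mathcal F}\|\theta-\theta^*\|.$$

Since $\theta_w(x)$ is continuous in $w$, the suprema below can be taken over a countable dense set of admissible weights, so they are measurable.

## 4 MAIN THEORETICAL RESULTS

### 4.1 Nonasymptotic Bound of Parameter Estimation

We use the following parts of the source's two assumptions.

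**Assumption 1.** *There are $C_\ell,c_1,c_2>0$ such that, for all $\theta,\tilde\theta\in\mathcal F$,*

$$|\ell_\theta(v)-\ell_{\tilde\theta}(v)|\le C_\ell|\theta(x)-\tilde\theta(x)|,\qquad c_1\|\theta-\theta^*\|^2\le P(\ell_\theta-\ell_{\theta^*})\le c_2\|\theta-\theta^*\|^2.$$

**Assumption 2.** *$X$ takes values in $[-1,1]^d\times\{0,1\}^{d_b}$. Each coordinate of $\theta^*$ is bounded by $M$ and, as a function of the continuous variables, lies in the unit ball of $W^{p,\infty}([-1,1]^d)$. Here $p,d\ge1$ are integers.*

As usual, we take the version of a $W^{p,\infty}$ function whose derivatives of order at most $p-1$ are Lipschitz.

**Definition 1.** *The pseudo-dimension of a class of real functions is the largest $m$ for which there are points $x_i$ and thresholds $s_i$ such that $(\mathbb 1\{f(x_i)>s_i\})_{i\le m}$ takes all $2^m$ values.*

The source's Theorem 1 comes out as a by-product. We do not need it for the error bound.

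**Theorem 1.** *Each output coordinate of a layered network has pseudo-dimension at most $32\,QL\log_2(nQ)$.*

See Appendix A.1.3 for the proof.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) For every layered network, $T\ge2$ and $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

$$\|\hat\theta-\theta^*\|^2+\|\hat\theta-\theta^*\|_T^2\le C\Big(\varepsilon^2+\frac{QL\log(nQT)+\zeta}{T}\Big), \tag{3}$$

*where $C$ depends only on $C_\ell,c_1,c_2,M,d_\theta$.*

*(ii) Let (1) hold and $Q=O(J^2L)$. Suppose $\mathcal F$ contains the FCNs of width $J$ and depth $L$ whose outputs are bounded by $2M$. Then for all large $T$ and all $\zeta>0$, with probability at least $1-e^{-\zeta}$,*

$$\|\hat\theta-\theta^*\|^2+\|\hat\theta-\theta^*\|_T^2\le C\Big(T^{-\frac p{p+d}}\log^6T\,\log(nT)+\frac\zeta T\Big). \tag{4}$$

*Here $C$ may also depend on $p,d,d_b$ and the implied constants in the hypotheses.*

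See Appendix A.1.4 for the proof. Taking $\zeta=Tr_T$ gives (2). Taking $\zeta=Tr_T/\log T$ lowers the error bound by a factor of $\log T$.

### 4.2 The Role of the Graph

The containment in Theorem 2(ii) is absent from the source's statement. It is used in Part ⑤ of the source's proof, which applies an FCN approximation result to the SGCN class. Without some such condition, (2) is false.

**Example.** Take two nodes joined by an edge, and one factor. Let $Z_1,Z_2,Y$ be uniform on $[-1,1]$ and $F$ uniform on $\{\pm1\}$, all independent. Put $R_i=Z_iF$ and use the loss $\sum_i(R_i-\alpha_i-\beta_iF)^2$, where $\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2)$. The excess risk is exactly $\|\theta-\theta^*\|^2$ with $\theta^*=(0,0,Z_1,Z_2)$, so both assumptions hold with $M=2$. The two rows of $\hat A$ are equal, so every SGCN has $\beta_1=\beta_2$. Hence, for every $T$,

$$\|\hat\theta-\theta^*\|^2\ge\tfrac12P(Z_1-Z_2)^2=\tfrac13 .$$

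Theorem 2(i) covers every valid case of the source's claim. We always have $\|\hat\theta-\theta^*\|\ge\varepsilon$. Together with (3), this shows that, for an SGCN of size (1) on any graph, **(2) holds if and only if $\varepsilon^2=O(r_T)$**. In particular, if $\theta^*$ is read as the best SGCN in $\mathcal F$, then $\varepsilon=0$ and (2) holds on every graph.

The source's default graph joins firms in the same industry, so it is a disjoint union of cliques. For such graphs the condition can be made explicit. Let $\bar Z,\bar Y$ be obtained from $Z,Y$ by replacing each row by its clique average.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose both graphs are fixed disjoint unions of cliques, each column of $Z$ and $Y$ is wholly continuous or wholly binary, and each of the three subnetworks has size (1). If*

$$\theta^*(Z,Y)=\big(a(\bar Z,\bar Y),\ b(\bar Z_1),\dots,b(\bar Z_n)\big)\quad\text{for all }(Z,Y) \tag{5}$$

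*for some functions $a,b$, then (4) holds for the SGCN. If $\theta^*$ is not almost surely of this form, the error is bounded below by a positive constant independent of $T$.*

See Appendix A.2 for the proof.

## 5 COMPARISON OF PROOFS

Table 1 lists what each route uses. The first two quote their main ingredients, whereas every entry in the last column is proved in Appendix A.1.

Table 1: Ingredients of three proofs.

| Step | Localization | Offset route | This paper |
|---|---|---|---|
| Sign patterns | Warren's theorem | Warren's theorem | Monomial count |
| Discretization | Pseudo-dimension, entropy bound | Pseudo-dimension, entropy bound | Rounding the outputs |
| Deviation | Contraction, chaining, Talagrand, shells | Offset symmetrization | Offset symmetrization |
| Empirical norm and bias | Separate estimates | Separate estimates | Same supremum |
| Approximation | Taylor, squaring, products, partition of unity | Same | Taylor, re-centering |

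Our contribution is the proof, not a new rate for FCNs. Faster rates are known for other choices of width and depth (Kohler & Langer, 2021).

## 6 CONCLUSION

The HeterIPCA bound follows from a count of critical points, one exponential moment and a digit recursion. The estimation argument applies to every graph. Approximation depends on the graph, and we have established it for classes containing FCNs and for SGCNs on industry graphs. For other graphs we do not determine which smooth targets satisfy the necessary and sufficient condition $\varepsilon^2=O(r_T)$.

## A APPENDIX

### A.1 Proof of Theorems 1 and 2

We first prove two lemmas on counting and two on approximation.

#### A.1.1 Counting

**Lemma A1.** *Let $\pi_1,\dots,\pi_m$ be polynomials of degree at most $D$ on $\mathbb R^Q$. Then $(\mathbb 1\{\pi_i(w)>0\})_{i\le m}$ takes at most $(2mD+1)^Q$ values.*

*Proof.* Choose one witness $w$ for each value. Subtract from every $\pi_i$ a positive constant smaller than all the positive values taken at witnesses. The witnesses now lie in distinct open sets $O_s=\{w:s_i\pi_i(w)>0\ \forall i\}$, $s\in\{\pm1\}^m$. Put $r=2mD+1$ and

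$$\Phi(w)=\prod_i\pi_i(w)^2-\eta\sum_jw_j^{r+1},$$

with $\eta>0$ so small that $\Phi>0$ at every witness. We have $\Phi\to-\infty$ at infinity, and $\Phi\le0$ on the boundary of $O_s$. So each $O_s$ that contains a witness contains a local maximum of $\Phi$. Choose one from each, forming a finite set $\Omega$.

On $\Omega$, the equation $\partial_j\Phi=0$ expresses $w_j^r$ as a polynomial of total degree less than $r$. Substituting it lowers total degree. Hence every polynomial agrees on $\Omega$ with a linear combination of the $r^Q$ monomials whose exponents are all less than $r$. Every function on a finite set is the restriction of a polynomial, so $|\Omega|\le r^Q$. □

**Lemma A2.** *Fix a layered network and $m$ triples $(x_i,k_i,s_i)$. As $w$ varies, $(\mathbb 1\{\theta_{w,k_i}(x_i)>s_i\})_{i\le m}$ takes at most $(3mnQ^2)^{2QL}$ values.*

*Proof.* Partition $\mathbb R^Q$ according to which units in layers before $l$ are positive at each $x_i$. On one part, each of their ReLUs acts as zero or as the identity. So the at most $mnQ$ values of layer $l$ agree there with fixed polynomials in $w$ of degree at most $l\le Q$. By Lemma A1, recording layer $l$ splits each part into at most $(3mnQ^2)^Q$ pieces. The $m$ output comparisons cost one more such factor, and $L+1\le2L$. □

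#### A.1.2 Approximation

Let $N\ge2$ be an integer. Implied constants do not depend on $N$.

A **switch** is a map that is affine on each of $O(N^d)$ disjoint cells. Each cell is defined by $O(1)$ weak or strict affine inequalities, and the input and output dimensions are $O(1)$. A **program** is a composition of $O(1)$ switches, restricted to any set on which it is defined. Switches can carry extra coordinates unchanged, so $O(1)$ programs can be run in turn with all their results kept.

**Lemma A3.** *Let $\psi$ be a program with outputs bounded by $2M$. There are FCNs $\psi_\eta$ of width $O(N^d)$ and depth $O(1)$, with outputs bounded by $2M$, such that for each input $y$ we have $\psi_\eta(y)=\psi(y)$ for all sufficiently small $\eta>0$.*

*Proof.* For a cell $\{y:l_i(y)\le0,\ l'_j(y)<0\ \forall i,j\}$ of a switch, put

$$\rho(y)=\eta^{-2}\Big(\sum_i\sigma(l_i(y))+\sum_j\sigma(l'_j(y)+\eta)\Big).$$

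As $\eta\downarrow0$, $\rho(y)$ is eventually zero if $y$ is in the cell, and tends to infinity otherwise. Let $A$ be the affine map on this cell. Coordinatewise,

$$\sigma(A(y)-\rho(y))-\sigma(-A(y)-\rho(y))$$

is eventually $A(y)$ in the first case and zero in the second. Sum over the cells. The result has two hidden layers of width $O(N^d)$, the first holding $\sigma(\pm y)$ and the terms of each $\rho$.

Eventual equality is preserved by composition. Finally, clip each output by $t\mapsto\sigma(t+2M)-\sigma(t-2M)-2M$. □

**Lemma A4.** *Let $f:[-1,1]^{d'}\times\mathcal E\to\mathbb R$, where $d'\le d$ and $\mathcal E$ is a fixed finite set of vectors. Suppose the derivatives of each $f(\cdot,e)$ of order at most $p-1$ are Lipschitz. Then some program is uniformly within $O(N^{-p})$ of $f$.*

*Proof.* Given $(x,e)$, put $x_j=N^{-j}\lfloor N^jx\rfloor$ coordinatewise. These points lie in the cube. Let $\tau$ be the Taylor polynomial of $f(\cdot,e)$ of degree $p-1$ at $x_1$. Since $|x_p-x_1|=O(N^{-1})$ and $|x-x_p|=O(N^{-p})$,

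$$|\tau(x_p)-f(x,e)|\le|\tau(x_p)-f(x_p,e)|+|f(x_p,e)-f(x,e)|=O(N^{-p}).$$

To compute $\tau(x_p)$, use the states

$$\xi_j=\big(x-x_j,\ \text{coefficients of }\tau(x_j+\cdot)\big).$$

The map $(x,e)\mapsto\xi_1$ is affine on each of the $O(N^d)$ boxes on which $(x_1,e)$ is constant, so it is a switch. The increment

$$\delta=x_{j+1}-x_j=N^{-j-1}\lfloor N^{j+1}(x-x_j)\rfloor$$

is determined by which of $N^{d'}$ boxes contains $x-x_j$. For fixed $\delta$, translating a polynomial by $\delta$ is linear in its coefficients. Thus $\xi_j\mapsto\xi_{j+1}$ is a switch too. The constant coefficient in $\xi_p$ is $\tau(x_p)$. □

#### A.1.3 Proof of Theorem 1

If $m$ points are shattered, Lemma A2 gives $m\le2QL\log_2(3mnQ^2)$. From $\log_2t\le t$ we get $\log_2m\le\log_2(4QL)+m/(4QL)$. Therefore

$$m\le4QL\log_2(12nQ^3L)\le32\,QL\log_2(nQ),$$

using $L\le Q$ and $12\le Q^4$. □

#### A.1.4 Proof of Theorem 2

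**Part ①: one supremum.** Fix $\theta_0\in\mathcal F$ with $\varepsilon_0^2:=\|\theta_0-\theta^*\|^2\le\varepsilon^2+1/T$. For $\theta\in\mathcal F$ define

$$g=\ell_\theta-\ell_{\theta_0},\qquad h=\frac{c_1}4\big(|\theta-\theta^*|^2+|\theta_0-\theta^*|^2\big),\qquad u=g-2h,$$

and put

$$S=\sup_{\theta\in\mathcal F}\big\{(P-P_T)u-(P+P_T)h\big\}.$$

The expression in braces equals $Pg-P_Tg-3Ph+P_Th$. Assumption 1 gives $Pg\ge4Ph-(c_1+c_2)\varepsilon_0^2$. At $\theta=\hat\theta$ we also have $P_Tg\le0$. Hence

$$\frac{c_1}4\big(\|\hat\theta-\theta^*\|^2+\|\hat\theta-\theta^*\|_T^2\big)\le S+(c_1+c_2)\varepsilon_0^2. \tag{6}$$

**Part ②: its exponential moment.** Pointwise, $g^2\le8C_\ell^2h/c_1$ and $h\le\frac92c_1M^2d_\theta$. Therefore

$$u^2\le2g^2+8h^2\le\kappa h,\qquad\kappa:=16C_\ell^2/c_1+36c_1M^2d_\theta. \tag{7}$$

Take an independent second sample $(v_t')$ and independent uniform signs $(\varsigma_t)$. Set

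$$\Lambda_\theta=\frac1\kappa\sum_{t=1}^T\Big[\varsigma_t\big(u(v'_t)-u(v_t)\big)-h(v'_t)-h(v_t)\Big].$$

Then

$$\mathbb Ee^{TS/\kappa}\le\mathbb E\sup_\theta e^{\Lambda_\theta}. \tag{8}$$

With all signs equal to $1$, this is Jensen's inequality over the second sample. The signs do not change the right side, because $v_t$ and $v'_t$ can be exchanged.

Now fix both samples. By (7), $(u(v_t')-u(v_t))^2\le2\kappa(h(v_t')+h(v_t))$. Hence $\cosh t\le e^{t^2/2}$ gives

$$\mathbb E_\varsigma e^{\Lambda_\theta}\le1\quad\text{for each }\theta. \tag{9}$$

Group the members of $\mathcal F$ by the outcomes of the comparisons $\theta_k(x)>j/T$, for all $2T$ sample inputs $x$, all $k\le d_\theta$ and all integers $|j|\le2MT$. There are $O(T^2)$ comparisons. By Lemma A2 there are at most $\Pi$ groups, where $\Pi$ is nonrandom and $\log\Pi\le CQL\log(nQT)$.

Within a group, output coordinates differ by at most $1/T$ at every sample point. So $u$ and $h$ differ there by $O(1/T)$, and $\Lambda_\theta$ varies by at most a constant $C_0$, whatever the signs. Pick one representative per group, independently of the signs, and sum (9) over the representatives. With (8), this gives $\mathbb Ee^{TS/\kappa}\le e^{C_0}\Pi$. By Markov's inequality,

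$$S\le\frac{\kappa\,(C_0+\log\Pi+\zeta)}T$$

with probability at least $1-e^{-\zeta}$. Inserting this into (6) proves (i).

**Part ③: the rate.** Take $N=\lceil T^{1/(2(p+d))}\rceil$. Lemma A4, applied to each coordinate, gives a program uniformly within $O(N^{-p})$ of $\theta^*$. For large $T$ its outputs are bounded by $2M$.

The FCNs given by Lemma A3 have width $O(N^d)=o(J)$ and depth $O(1)=o(L)$. After padding with zero weights and identity layers $t=\sigma(t)-\sigma(-t)$, they belong to $\mathcal F$. Letting $\eta\downarrow0$, bounded convergence gives

$$\varepsilon^2=O(N^{-2p})=O\big(T^{-\frac p{p+d}}\big).$$

By (1),

$$QL\log(nQT)=O\big(J^2L^2\log(nT)\big)=O\big(T^{\frac d{p+d}}\log^6T\,\log(nT)\big).$$

Substituting both estimates into (3) proves (ii). □

### A.2 Proof of Theorem 3

**Necessity.** On a union of cliques, $\hat A$ averages the rows within each clique. After the first layer, rows are constant on cliques, so later multiplications by $\hat A$ do nothing. A GCN is therefore exactly an FCN of the same width and depth applied to each averaged row. In particular, every SGCN has the form (5).

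The square-integrable functions of this form are the isometric image of the complete space $L_2(\mathrm{law}(\bar Z,\bar Y))\times L_2(\sum_i\mathrm{law}(\bar Z_i))$. They form a closed subspace that does not depend on $T$. This proves the last assertion.

For sufficiency, assume (5) and take $N$ as in Part ③. It is enough to show that $\varepsilon=O(N^{-p})$.

**Smoothness of $a$ and $b$.** The averaged binary columns take values in a finite set $\mathcal E$. For each $e\in\mathcal E$, choose a binary configuration $\tilde e$ with these averages. On $[-1,1]^d\times\mathcal E$, let $a(x_c,e)$ be the intercept part of $\theta^*(x_c,\tilde e)$. This agrees with (5) because averaging is idempotent.

Similarly, split an averaged row as $(z,e)$, into continuous and discrete parts. Choose a node $i$ and a binary configuration that produce $e$, and fix $Y$. Then $b(z,e)$ is the $i$th loading of $\theta^*$ when every continuous row of $Z$ equals $z$. So Lemma A4 applies to both $a$ and $b$. Call the resulting programs $\tilde a$ and $\tilde b$.

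**Passing the instruments to $\Gamma_\alpha$.** The network $\Gamma_\alpha$ sees $Z$ only through the loadings, so we store $\bar Z$ in their low-order digits. For large $N$, describe a row $(z,e)$ by $r=O(1)$ base-$N$ digits $D_1,\dots,D_r$: the first $p$ digits of each $(z_j+1)/3$, and one digit numbering $e$. They determine $e$ and a point of the cube within $O(N^{-p})$ of $z$. Replace the first coordinate $t$ of $\tilde b(z,e)$ by

$$t'=N^{-p}\Big(\lfloor N^pt\rfloor+\sum_{j=1}^rD_jN^{-j}\Big).$$

Then $|t'-t|\le N^{-p}$, and the $D_j$ are digits $p+1,\dots,p+r$ of the fractional part of $t'$.

On a bounded interval, the digit step $y\mapsto(\lfloor Ny\rfloor,Ny-\lfloor Ny\rfloor)$ is a switch. So are the conversions between $e$ and its number. Thus the modified $\tilde b$ is a program, and so is the map that recovers the approximate row from $t'$.

**Assembly.** Let $G_\gamma$ output $\bar Y$. Let $G_\beta$ run the modified $\tilde b$ on each row. Let $\Gamma_\alpha$ decode the $n$ rows and run $\tilde a$ on them and $\bar Y$; this is a program because $n\le d_\theta$ is fixed. Since $a$ is Lipschitz in its continuous arguments, the total uniform error is $O(N^{-p})$.

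For large $T$, Lemma A3 and padding turn these programs into members of $\mathcal F$ that converge to their combined output pointwise. Bounded convergence gives $\varepsilon=O(N^{-p})$, and (3) gives (4). □
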